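# The Price of Learning Tuning Parameters from Loss Values Only

Claude

*Autonomous unpublished manuscript*

**Abstract.** The initialization and step size of the online gradient algorithm (OGA) can be learned across tasks by minimizing a regret bound. We ask whether they can also be learned by trying parameters and looking at the resulting losses. In high dimension, they cannot. For convex Lipschitz tasks of length $n$ whose predictors have dispersion $\sigma$, minimizing the bound gives a regret of order $1+\sigma\sqrt n$ per task. We prove that the optimal regret from loss values is of order $\min(n\sigma,\sqrt n)$, which is the better of pooling the tasks and learning them in isolation. This holds even if the learner sees the full learning curves of exponentially many parallel runs, with exponentially many digits. In contrast, one bit per task about the last iterate restores the rate $\sigma\sqrt n$. For exponentially weighted aggregation (EWA), the losses of two runs per task are enough to learn the prior.

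## 1 Introduction

A learner who faces a long sequence of related tasks can use the first ones to tune the algorithm applied to the next ones. Meunier and Alquier [15] do this by treating the regret bound of the algorithm as a loss function of its tuning parameters. They apply this idea to OGA and EWA. For OGA, on $T$ tasks of length $n$, their meta-regret is of order
$$n^2\sqrt T+(1+\sigma\sqrt n)\,T, \tag{1.1}$$
where $\sigma$ is the standard deviation of the predictors one competes with. Learning in isolation gives $T\sqrt n$.

Their method uses the inner structure of the algorithm and of the tasks. They mention two alternatives that do not: running several learners in parallel with different parameters, and bandit methods such as Hyperband [14]. These methods observe the loss that the algorithm really incurs, which looks like better information than an upper bound on it. This raises a question: *can the guarantee (1.1) be obtained from observed losses alone?*

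We show that it cannot, and we determine what can. The table gives the order of the regret per task on the unit ball of $\mathbb R^d$, for large $d$ and polynomially many tasks.

| What the learner gets from each task | Regret per task |
|---|---|
| The loss functions [15] | $O(1+\sigma\sqrt n)$ |
| One bit about the last iterate (Proposition 3.3) | $O(\sigma\sqrt n)$ |
| All loss values along up to $e^{cd\sigma^2}$ runs (Theorem 3.1, Proposition 3.2) | $\Theta(\min(n\sigma,\sqrt n))$ |

For $\sigma=1/\sqrt n$, minimizing the bound gives a constant regret per task. Tuning from loss values then does no better, up to a constant factor, than ignoring the past tasks.

### 1.1 Related works

Bounds with leading term $\sigma\sqrt n$, or close variants, appear in [4, 6, 7, 11, 15]. A matching lower bound is given in [4], and to our knowledge it was also the best lower bound available for our model. All these methods use gradients, iterates or minimizers of the tasks. Khodak et al. [13] tune the step size with bandit feedback, but still learn the initialization from parameter vectors. In [12] the feedback within each task is of bandit type, and the meta-learner reads the estimates built by the within-task algorithm.

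Hyperband [14] and the outer loop of ES-MAML [20] use loss values only. Wang et al. [21] prove that the derivative of the final loss in the step size can vanish exponentially fast on a quadratic task. In their setting, taking the logarithm of the loss removes the difficulty. Our lower bound applies to every way of processing the observed values. Saunshi et al. [19] give convex tasks for which no initialization is useful. On our tasks a very good initialization exists, and the strategy of [15] competes with it.

Exponential lower bounds are known for minimizing arbitrary perturbations of convex functions [18]. They do not apply here, because the loss of OGA is far from an arbitrary function of its parameters. It is convex in the initialization when the step is zero. Moreover, a run that does badly at the right step size must move, on average, towards the good initialization: see (5.5). The task is to make this motion invisible in the losses, for all step sizes at once.

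We borrow two ideas from lower bounds for parallel optimization. One is Nemirovski's use of hidden random directions [16]. The other is the wall function of Bubeck et al. [3], a convex function that is radial outside a hidden cone and is combined with the hard function through a maximum. The new ingredient is a sequence of losses that makes OGA forget its initialization doubly exponentially fast, before it can feel the hidden direction.

### 1.2 Organization of the paper

Section 2 defines black-box meta-strategies. Section 3 contains the main results, on OGA. Section 4 treats EWA. All proofs are in Section 5.

## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_S$ for the projection on a closed convex set $S$, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$.

Task $t\in\{1,\dots,T\}$ is a sequence of losses $\ell_{t,1},\dots,\ell_{t,n}$ on a decision set $\Theta$, with $n\ge2$. The tasks are fixed in advance. With tuning parameter $\lambda\in\Lambda$, the within-task algorithm produces iterates $\theta^\lambda_{t,1},\dots,\theta^\lambda_{t,n+1}$. We put
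$$A_t(\lambda)=\sum_{i=1}^n\ell_{t,i}(\theta^\lambda_{t,i}),\qquad L_t(\theta)=\sum_{i=1}^n\ell_{t,i}(\theta).$$

**Definition 2.1.** A *black-box meta-strategy* with $K$ runs and precision $\tau>0$ is a possibly randomized rule of the following form. Before task $t$, it chooses a set $\Lambda_t\subset\Lambda$ of at most $K$ parameters, and the parameter $\lambda_t\in\Lambda_t$ that it plays. After the task, it receives the numbers
$$\ell_{t,j}(\theta^\lambda_{t,i}),\qquad \lambda\in\Lambda_t,\quad 1\le i\le n+1,\quad 1\le j\le n,$$
each rounded down to a multiple of $\tau$.

This feedback contains the learning curves ($i=j$) and the end-of-task losses reported in the experiments of [15]. By using nearby parameters, the learner also obtains finite-difference approximations of meta-gradients such as those of MAML [8].

The meta-regret against predictors $\theta^*=(\theta_1^*,\dots,\theta_T^*)\in\Theta^T$ is
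$$\mathcal R_T(\theta^*)=\sum_{t=1}^T\big[A_t(\lambda_t)-L_t(\theta_t^*)\big].$$
The mean and the dispersion of these predictors are
$$\mu=\frac1T\sum_{t=1}^T\theta_t^*,\qquad \sigma(\theta^*)=\Big(\frac1T\sum_{t=1}^T\|\theta_t^*-\mu\|^2\Big)^{1/2}.$$

## 3 Example: black-box tuning of the online gradient algorithm

Let $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le C\}$ and $\Lambda=\Theta\times[0,\infty)$. For $\lambda=(\vartheta,\gamma)$, OGA is
$$\theta^\lambda_{t,1}=\vartheta,\qquad \theta^\lambda_{t,i+1}=\Pi_\Theta\big[\theta^\lambda_{t,i}-\gamma\nabla\ell_{t,i}(\theta^\lambda_{t,i})\big].$$

**Assumption 3.1.** Every loss is convex and $\Gamma$-Lipschitz, and $\nabla\ell_{t,i}$ denotes a subgradient of norm at most $\Gamma$.

### 3.1 Lower bound

**Theorem 3.1.** *There is a universal constant $c_0$ with the following property. Let $0<\sigma\le C/2$ and $\tau=2^{-b}C\Gamma$ with $b\ge0$. Assume that*
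$$d\ge c_0\frac{C^2}{\sigma^2}\log(nKT),\qquad n\ge c_0\frac C\sigma\log\big(n+b+\log(KT)\big). \tag{3.1}$$
*For every black-box meta-strategy with $K$ runs and precision $\tau$, there are differentiable losses satisfying Assumption 3.1 and predictors with $\sigma(\theta^*)\le\sigma$ such that*
$$\mathbb E\,\mathcal R_T(\theta^*)\ \ge\ \mathbb E\sum_{t=1}^T\Big[\min_{\lambda\in\Lambda_t}A_t(\lambda)-L_t(\theta_t^*)\Big]\ \ge\ \frac{\Gamma T}{3000}\big(n\sigma\wedge C\sqrt n\big).$$

The strategy may know $\sigma$, and it may be credited with its best run on each task in hindsight. The hard tasks are drawn i.i.d. from a distribution that depends on one hidden unit vector. We have not optimized the constants.

Take for instance $\sigma=C/\sqrt n$ with $n$ large. For a universal $c>0$, condition (3.1) allows $nKT\le e^{cd/n}$ together with $b+\log(KT)\le e^{c\sqrt n}$. In this whole range the black-box regret is of order at least $C\Gamma\sqrt n$ per task. By (1.1), minimizing the bound gives $O(1)$ per task as soon as $T\ge n^4$, in any dimension.

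Here is the idea of the proof. The good predictor for task $t$ is $Du+\sigma a_t$, where $u$ is common to all tasks and $a_t$ is a fresh random direction. The losses pull the iterate towards $u$ only after it has moved along $a_t$. They move it along $a_t$ only when it is close to the origin. During that move, other rounds erase what remains of the initialization in all other directions. A run may then travel along $u$, but it does so from a point that is almost exactly symmetric with respect to the possible values of $u$. Its losses therefore do not reveal where it went.

### 3.2 A matching black-box strategy

Two baselines are available from loss values. Learning in isolation costs $C\Gamma\sqrt n$ per task. Pooling, which means taking $\gamma=0$ and learning a single predictor, costs $\Gamma n\sigma$ per task. Standard tools [1, 5, 9] combine them.

**Proposition 3.2.** *Let $\tau\le C\Gamma/T$. There is a black-box meta-strategy with three runs such that, under Assumption 3.1, for all $\theta^*\in\Theta^T$,*
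$$\mathbb E\,\mathcal R_T(\theta^*)\le\Gamma T\big(n\sigma(\theta^*)\wedge C\sqrt n\big)+9C\Gamma dn\sqrt T.$$

Thus, under the conditions of Theorem 3.1 with $K\ge3$, $b\ge\log_2T$ and $T\ge d^2n^2$, the minimax black-box meta-regret is
$$\Gamma T\big(n\sigma\wedge C\sqrt n\big)$$
up to universal constants.

Some limit on the number of runs is necessary. One can start OGA with $\gamma=\sigma/(\Gamma\sqrt n)$ from every point of a $\sigma$-net of $\Theta$, and select among these runs by exponential weights. This gives a regret per task of order $\Gamma\sigma\sqrt n$ for large $T$, with $K\le(3C/\sigma)^d$. For a small fixed ratio $\sigma/C$, the exponential dependence on $d$ in Theorem 3.1 is therefore the right one.

### 3.3 One bit about the last iterate

The next result shows that the obstacle is the kind of feedback, and not its amount. It is a quantized version of the update of Reptile [17], in the spirit of the fully online method of [6].

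**Proposition 3.3.** *Let $\sigma>0$. There is a meta-strategy that makes one run per task, learns only whether one chosen coordinate of $\theta^{\lambda_t}_{t,n+1}$ is below a chosen threshold, and satisfies*
$$\mathbb E\,\mathcal R_T(\theta^*)\le\Gamma T\sigma\sqrt n+C\Gamma dn\sqrt T$$
*under Assumption 3.1, whenever $\sigma(\theta^*)\le\sigma$.*

## 4 Second example: black-box learning of the prior in EWA

Let $\Theta_0=\{\theta^1,\dots,\theta^M\}$, and let $\Theta$ be its convex hull.

**Assumption 4.1.** For some $\kappa>0$, all the functions $\exp(-\ell_{t,i}/\kappa)$ are concave on $\Theta$.

At round $i$, EWA with prior $\pi$ plays the average of the $\theta^j$ with weights proportional to $\pi_j\exp(-\sum_{i'<i}\ell_{t,i'}(\theta^j)/\kappa)$. The tuning parameter is $\pi$. Here our question has a positive answer.

**Proposition 4.1.** *Under Assumption 4.1, there is a black-box meta-strategy with two runs such that, for all $\theta^*\in\Theta_0^T$ taking $m^*$ distinct values,*
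$$\mathbb E\,\mathcal R_T(\theta^*)\le\kappa T\log(2m^*)+2\kappa M^{3/2}\sqrt T+2n\tau T.$$

The leading term is that of [15, Theorem 5.2]. The proof linearizes a logarithmic loss, as in online portfolio selection [10]. So the two examples of [15] behave in opposite ways. The cost of black-box feedback is polynomial in the number of tuning parameters for EWA, and exponential for OGA.

## 5 Proofs

In the proofs about OGA we take $C=\Gamma=1$. The general case follows by replacing each loss $\ell$ with $C\Gamma\ell(\cdot/C)$ and $(\vartheta,\gamma)$ with $(C\vartheta,C\gamma/\Gamma)$.

### 5.1 A forgetting lemma

A step of length $h$ in a new direction, followed by a step of length $h$ towards the origin, is a very strong contraction near the origin. This is true for every $h$, so the tasks need not depend on the step size.

**Lemma 5.1.** *Let $h>0$. Let $e_1,\dots,e_l$ be unit vectors with $e_{k+1}\perp e_k$. Assume that $x_1,\dots,x_{l+1}$ satisfy, for $k\le l$,*
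$$|\langle x_k,e_k\rangle|\le\frac{\|x_k\|}8,\qquad x_{k+1}\in\mathbb R(x_k+he_k),\qquad\|x_{k+1}\|\le\big|\|x_k+he_k\|-h\big|.$$
*If $J\ge0$ is an integer and $l\ge2\|x_1\|/h+2J$, then $\|x_{l+1}\|\le h\,2^{-2^J}$.*

*Proof:* by scaling, take $h=1$. Put $r_k=\|x_k\|$ and $q_k=\|x_k+e_k\|$. The first hypothesis alone gives
$$q_k\ge\sqrt{1+r_k^2-r_k/4}\ge\sqrt{63/64}>0.99. \tag{5.1}$$
It also gives $1-r_k/8\le q_k\le(1+r_k^2+r_k/4)^{1/2}$. The last expression is at most $r_k+1/2$ if $r_k\ge1$, and at most $1+r_k/2$ if $r_k\le1$. Hence
$$r_{k+1}\le(r_k-1/2)\vee(r_k/2).$$
So $(r_k)$ is nonincreasing, and it is at most $1/2$ after $\lfloor2r_1\rfloor$ steps.

Now let $r_k\le1/2$, so that $r_{k+1}\le r_k/2$. We have $x_{k+1}=\pm(r_{k+1}/q_k)(x_k+e_k)$ and $e_k\perp e_{k+1}$. Thus $|\langle x_{k+1},e_{k+1}\rangle|\le r_{k+1}r_k/q_k$, and
$$r_{k+2}\le\frac{|q_{k+1}^2-1|}{1+q_{k+1}}\le\frac{r_{k+1}^2+2r_{k+1}r_k/0.99}{1.99}\le r_k^2.$$
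Apply this inequality $J$ times. $\square$

### 5.2 The hard tasks

Set
$$G=n\sigma\wedge\sqrt n,\qquad D=\frac G{2\sqrt n},\qquad s=\frac G{16n\sigma},\qquad\delta=\frac\sigma{100},\qquad\rho=\frac\sigma n,$$
$$m=\lfloor n/12\rfloor,\qquad J=\lfloor m\sigma/8\rfloor,\qquad\varepsilon_0=2^{-2^J}.$$
For $c_0$ large enough, (3.1) gives $n\ge10^4$, $m\ge n/13$ and $m\sigma\ge400$. Also $\sigma\le D\le1/2$ and $s\le1/16$.

**Random directions.** Fix mutually orthogonal subspaces $U,V,W$ of $\mathbb R^d$, each of dimension $\lfloor d/3\rfloor$, and a unit vector $e_0\in W$. The hidden vector $u$ is uniform on the unit sphere of $U$.

A task is described by $u$ and by $\omega=(a,e_1,\dots,e_{2m})$, which is independent of $u$. The vector $a$ is uniform on the unit sphere of $V$. Given all the previous vectors, $e_k$ is uniform on the unit sphere of $W\cap e_{k-1}^\perp$. For any $\theta$ we write
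$$y=\langle a,\theta\rangle,\qquad x=\theta-ya,\qquad z=\langle u,\theta\rangle.$$

**The wall.** Let $\mathcal K=\{v\perp a:\|v\|\le1,\ |\langle v,u\rangle|\le\delta\}$ and
$$N(\theta)=\max_{v\in\mathcal K}\Big\{\langle v,\theta\rangle-\frac\rho2\|v\|^2\Big\}.$$
This function is convex, nonnegative, $1$-Lipschitz and even in the coordinate $z$. Its gradient $\Pi_{\mathcal K}(\theta/\rho)$ is $1/\rho$-Lipschitz. For every unit vector $e\in W$, we have $N(\theta)\ge\langle e,\theta\rangle-\rho/2$.

**The gate.** Let $\Delta$ be the probability simplex of $\mathbb R^3$, and put
$$f_1=N,\qquad f_2=\frac{\sigma-y}4,\qquad f_3=\frac\sigma8\Big(1-\frac zD\Big),\qquad F=\max_{w\in\Delta}\Big\{\sum_{j=1}^3w_jf_j-\frac\rho2\|w\|^2\Big\}.$$
Then $F$ is convex and $\max_jf_j-\rho/2\le F\le\max_jf_j$. With $f=(f_1,f_2,f_3)$, the maximizer is $w=\Pi_\Delta(f/\rho)$, and $\nabla F=\sum_jw_j\nabla f_j$. So $F$ is $1$-Lipschitz. The Jacobian of $f$ has norm at most $\sqrt2$, so $\nabla F$ is $3/\rho$-Lipschitz. The optimality conditions for $w$ give
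$$w_j>0\quad\Longrightarrow\quad f_l\le f_j+\rho\ \text{ for all }l. \tag{5.2}$$

**The losses.** The task has three parts, in this order.

1. The pair of losses $\langle e_0,\cdot\rangle,\ -\langle e_0,\cdot\rangle$ is repeated $3m$ times.
2. There are $2m$ *cycles* of three rounds. The losses of cycle $k$ are
$$-s\langle e_k,\cdot\rangle,\qquad s\,\mathbf 1_{\{k>m\}}F,\qquad sN.$$
3. The remaining $n-12m$ losses are zero.

All these losses are differentiable and satisfy Assumption 3.1. We call the $m$ rounds with loss $sF$ *gate rounds*. The predictor attached to the task is $Du+\sigma a\in\Theta$.

In the next two subsections we fix one task and one $\lambda=(\vartheta,\gamma)$. We drop the index $t$ and put $h=s\gamma$.

### 5.3 Runs that ignore the hidden vector have large regret

**Lemma 5.2.** *For every $\lambda$, we have $A(\lambda)-L(Du+\sigma a)\ge-ms\sigma/40$. If $|\langle u,\vartheta\rangle|\le\delta$, this difference is at least $3ms\sigma/40$.*

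*Proof:* consider a pair of the first part, started at $\theta$. Its cost is $\langle e_0,\theta-\theta'\rangle$, where $\theta'=\Pi_\Theta(\theta-\gamma e_0)$. This is nonnegative by the variational inequality of the projection.

Except for the first pair, $\theta=\Pi_\Theta(\theta^-+\gamma e_0)$ for some $\theta^-\in\Theta$. If $\theta^-+\gamma e_0\in\Theta$, then $\theta'=\theta^-$ and the cost is $\gamma$. Otherwise $\langle e_0,\theta^-\rangle>-\gamma/2$, so
$$p:=\langle e_0,\theta\rangle\ge\frac{\gamma}{2(1+\gamma)}\ge\frac{\gamma\wedge1}4.$$
As $\langle e_0,\theta'\rangle\le(p-\gamma)_+$, the cost is at least $p\wedge\gamma$. The first part therefore costs at least $(3m-1)(\gamma\wedge1)/4\ge m(\gamma\wedge1)/2$.

Let $\theta$ and $\theta''$ be the iterates at the first and third rounds of cycle $k$. These two rounds cost
$$-s\langle e_k,\theta\rangle+sN(\theta'')\ge-s\|\theta''-\theta\|-\frac{s\rho}2\ge-2s(\gamma\wedge1)-\frac{s\rho}2.$$
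A gate round costs at least $s(f_3)_+-s\rho/2$, because $N\ge0$.

At $Du+\sigma a$, the linear losses vanish, $f_2=f_3=0$ and $N\le\delta D\le\sigma/200$. So $L(Du+\sigma a)\le3ms\sigma/200$. Using $s\le1/16$ and $\rho\le\sigma/10^4$, we obtain
$$A(\lambda)-L(Du+\sigma a)\ge\frac m4(\gamma\wedge1)+s\sum_{\text{gate rounds }i}f_3(\theta_i)_+-\frac{ms\sigma}{40}. \tag{5.3}$$
This proves the first claim. It also proves the second when $\gamma\ge G/n$, since $G/n=16s\sigma\le1$.

Let now $\gamma<G/n$, so that $h\le1$. Since $N$ is convex and even in $z$, we have $z\langle u,\nabla N\rangle\ge0$. Also $|\langle u,\nabla N\rangle|\le\delta$. The part of a step that comes from $N$ therefore maps $z$ to a number of absolute value at most $|z|\vee\delta$. Projections do not increase $|z|$. The only other contribution comes from $f_3$, and it is at most $h\sigma/(8D)$ per gate round.

We have $mh\sigma\le G^2/(192n)=D^2/48$. Hence, along the whole run,
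$$|z|\le\delta+D/384\le D/5.$$
So $f_3\ge\sigma/10$ at every gate round, and (5.3) gives the result. $\square$

### 5.4 The losses do not reveal the hidden vector

We define a *reference task* that does not involve $u$. Let $\bar N$ be defined as $N$, without the constraint $|\langle v,u\rangle|\le\delta$. Then
$$\nabla\bar N(\theta)=\frac{x}{\|x\|\vee\rho},\qquad\|x\|-\frac\rho2\le\bar N(\theta)\le\|x\|.$$
Let $\bar F$ be defined as $F$, with $f_1=\bar N$ and the additional constraint $w_3=0$. For $\bar F$, (5.2) holds with $j,l\in\{1,2\}$. The reference losses $\bar\ell_i$ use $\bar N,\bar F$ in place of $N,F$.

The two tasks agree on a large set:
$$\theta\in\Theta,\ \ |z|\le\delta\|x\|,\ \ y\le0.4\sigma\quad\Longrightarrow\quad\ell_j(\theta)=\bar\ell_j(\theta),\ \ \nabla\ell_j(\theta)=\nabla\bar\ell_j(\theta)\ \text{ for all }j. \tag{5.4}$$
Indeed, the maximizer $\nabla\bar N(\theta)$ then belongs to $\mathcal K$. Moreover $f_3\le0.13\sigma$ and $f_2\ge0.15\sigma$, so $w_3=0$ by (5.2).

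Let $(\bar\theta_i)$ be the run of OGA with parameter $\lambda$ on the reference task, with components $\bar x_i,\bar y_i,\bar z_i$. Let $x_{(k)}$ be its $x$-component at the first round of cycle $k$. We consider the two conditions

- **(H1)** $|\langle u,\vartheta\rangle|\le\delta\|\Pi_U\vartheta\|$;
- **(H2)** $|\langle a,\vartheta\rangle|\le\delta$, and $|\langle x_{(k)},e_k\rangle|\le\|x_{(k)}\|/8$ for all $k\le2m$.

The reference run and condition (H2) depend only on $(\lambda,\omega)$. The next lemma says that the initialization is forgotten before $y$ exceeds $0.4\sigma$.

**Lemma 5.3.** *Under (H2), one of the following holds.*

*(a) We have $\bar y_i\le0.4\sigma$ for all $i\le n+1$.*

*(b) We have $h\le0.27\sigma$, and there is a round $i_*$ such that $\|\bar x_{i_*}\|\le\varepsilon_0$ and $\bar y_i\le0.4\sigma$ for all $i\le i_*$.*

*Proof:* all iterates in this proof belong to the reference run. Assume that (a) fails.

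*Step 1: the motion of $y$.* A step adds $hw_2/4$ to $y$ at a gate round, and adds nothing at other rounds. The projection then multiplies $y$ by a number in $(0,1]$. In particular $y\ge-\delta$ throughout.

Call a gate round *active* if $w_2>0$. Let $k_0>m$ be the cycle of the first active round. Let $k_1$ be the cycle in which $y$ first exceeds $0.4\sigma$. Since $y$ starts at a value at most $0.01\sigma$,
$$m\ge k_1-k_0+1\ge1.56\,\sigma/h.$$
It follows that $h>2\rho$.

*Step 2: the first active round.* At this round $|y|\le\delta$, and (5.2) gives
$$\|x\|\le\bar N+\frac\rho2\le\frac{\sigma+\delta}4+\frac{3\rho}2\le0.26\sigma.$$
This iterate is in the interior of $\Theta$, so the preceding projection had no effect. Thus $x=x_{(k_0)}+he_{k_0}$. By (H2) and (5.1), this vector has norm at least $0.99h$. Therefore
$$h\le0.27\sigma,\qquad\|x_{(k_0)}\|\le0.26\sigma+h.$$

*Step 3: Lemma 5.1 applies.* We claim that the passage from $x_{(k)}$ to $x_{(k+1)}$ satisfies the hypotheses of Lemma 5.1 for all $k\le m$. If $h\le\sigma/100$, we claim the same for all $k<k_1$.

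During these cycles $|y|\le0.4\sigma\le0.2$. Before projection, the first step of cycle $k$ gives $x_{(k)}+he_k$, of norm at least $0.99h>\rho$. Until the third round, this vector can change in only two ways.

- A projection may shorten it. The result lies on the unit sphere, so afterwards $\|x\|\ge\sqrt{0.96}>h$.
- A gate round with $w_1>0$ may shorten it. Then $k>m$, so $h\le\sigma/100$. By (5.2), $\|x\|\ge\bar N\ge f_2-\rho\ge0.14\sigma\ge2h$ before the step. The step is radial in $x$, and of length at most $h$.

At the third round, $x$ is therefore either equal to $x_{(k)}+he_k$, or a shorter positive multiple of it with norm at least $h$. The third step subtracts $hx/\|x\|$, and the projection can only shorten the result. This proves the claim.

*Step 4: two ranges of step sizes.* Suppose that $h\ge4/m$. Then
$$2\|x_{(1)}\|/h+2J\le m/2+m\sigma/4\le m.$$
Lemma 5.1 gives $\|x_{(m+1)}\|\le\varepsilon_0$. We take for $i_*$ the first round of cycle $m+1$.

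Suppose that $h<4/m$. Then $h<\sigma/100$ and $2J<\sigma/h$. By Steps 1 and 2,
$$2\|x_{(k_0)}\|/h+2J\le1.54\,\sigma/h\le1.56\,\sigma/h-1\le k_1-k_0.$$
Lemma 5.1, started at cycle $k_0$, gives $\|x_{(k_1)}\|\le\varepsilon_0$. We take for $i_*$ the first round of cycle $k_1$. $\square$

**Lemma 5.4.** *There are numbers $\Phi_{i,j}(\lambda,\omega)$, which do not depend on $u$, such that under (H1) and (H2) the run $(\theta_i)$ on the true task satisfies*
$$|\ell_j(\theta_i)-\Phi_{i,j}(\lambda,\omega)|\le\varepsilon:=n^n\varepsilon_0\qquad\text{for all }i\le n+1,\ j\le n.$$

*Proof:* if (H2) fails, set $\Phi=0$. Otherwise we define $\Phi$ according to the two cases of Lemma 5.3.

Each step of the reference run multiplies the $U$-component of the iterate by a scalar. Under (H1) we therefore have $|\bar z_i|\le\delta\|\Pi_U\bar\theta_i\|\le\delta\|\bar x_i\|$ for all $i$. By (5.4) and induction, the two runs and all their loss values coincide as long as $\bar y_i\le0.4\sigma$.

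In case (a), it is thus enough to set $\Phi_{i,j}=\bar\ell_j(\bar\theta_i)$.

In case (b), use the same definition for $i<i_*$. Let $(\tilde\theta_i)_{i\ge i_*}$ be OGA on the *true* losses, restarted at round $i_*$ from $\bar y_{i_*}a$. Set $\Phi_{i,j}=\ell_j(\tilde\theta_i)$ for $i\ge i_*$.

These numbers do not depend on $u$. Indeed, let $u'$ be another unit vector of $U$. Let $O$ be an orthogonal map with $Ou=u'$ that is the identity on $U^\perp$. The losses $\ell'_j$ built from $u'$ satisfy $\ell_j'(O\theta)=\ell_j(\theta)$. The map $O$ commutes with $\Pi_\Theta$ and fixes $\bar y_{i_*}a$. So the restarted run for $u'$ is $(O\tilde\theta_i)$, and it has the same loss values.

Finally, $\|\theta_{i_*}-\tilde\theta_{i_*}\|=\|\bar x_{i_*}\|\le\varepsilon_0$. Each update of OGA is Lipschitz with constant $1+3h/\rho\le1+0.81n\le n$. Hence $\|\theta_i-\tilde\theta_i\|\le n^n\varepsilon_0$ for all $i\ge i_*$. The losses are $1$-Lipschitz, which gives the result. $\square$

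*Proof of Theorem 3.1:* draw $u$, independent copies $\omega_1,\dots,\omega_T$ of $\omega$, and independent variables $\xi_1,\dots,\xi_T$ uniform on $[0,\tau]$. Task $t$ is the task built from $(u,\omega_t)$, with the constant $\xi_t$ added to each loss. This constant changes neither the iterates nor the regret. Put $\theta_t^*=Du+\sigma a_t$. All these points are at distance $\sigma$ from $Du$, so $\sigma(\theta^*)\le\sigma$.

If $v$ is uniform on the unit sphere of $\mathbb R^q$, then for any fixed $v'$ and $0<\eta<1$,
$$\mathbb P\big(|\langle v,v'\rangle|>\eta\|v'\|\big)\le2e^{-q\eta^2/2}$$
by [2, Lemma 2.2]. The vector $x_{(k)}$ is determined before $e_k$ is drawn. So for a fixed $\lambda$, with $q=\lfloor d/3\rfloor$, the probability that (H1) or (H2) fails is at most
$$4e^{-q\delta^2/2}+4me^{-(q-1)/128}\le ne^{-d\sigma^2/10^5}.$$

Consider a fictitious interaction in which the strategy uses the same internal randomness, but receives the rounded values of $\Phi_{i,j}(\lambda,\omega_t)+\xi_t$. Let $\Lambda'_t$ be the sets it chooses. The set $\Lambda_t'$ is independent of $(u,\omega_t,\xi_t)$.

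Let $E$ be the event that, for all $t$ and all $\lambda\in\Lambda'_t$, conditions (H1) and (H2) hold for task $t$, and no number $\Phi_{i,j}(\lambda,\omega_t)+\xi_t$ is within $\varepsilon$ of a multiple of $\tau$. Each such number is that close to a multiple of $\tau$ with probability at most $2\varepsilon/\tau$. A union bound gives
$$\mathbb P(E^c)\le nKTe^{-d\sigma^2/10^5}+4KTn^{n+2}\,2^b\,2^{-2^J}.$$
For $c_0$ large, the first term is at most $1/200$ by (3.1). For the second, let $X=n+b+\log(KT)$. By (3.1), $J\ge n\sigma/104-1\ge2\log_2X$. Thus
$$2^J\ge X^2\ge\log_2\big(800KTn^{n+2}2^b\big),$$
and the second term is also at most $1/200$. Hence $\mathbb P(E)\ge0.99$.

On $E$, Lemma 5.4 and induction on $t$ show that the real and fictitious interactions give the same feedback. So $\Lambda_t=\Lambda'_t$ for all $t$, and every parameter tried satisfies (H1). We apply the second bound of Lemma 5.2 on $E$, and the first on its complement:
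$$\mathbb E\sum_{t=1}^T\Big[\min_{\lambda\in\Lambda_t}A_t(\lambda)-L_t(\theta_t^*)\Big]\ge\frac{0.99\times3-0.01}{40}\,Tms\sigma\ge\frac{TG}{3000},$$
since $ms\sigma\ge G/208$. This expectation includes the draw of the tasks, so the bound holds for at least one fixed sequence of tasks. $\square$

### 5.5 The upper bounds

We use three standard facts, see [5].

- **(S1)** Projected gradient descent with step $\alpha$ on vectors $g_1,\dots,g_T$ satisfies, for all $w$ in its domain,
$$\sum_{t=1}^T\langle g_t,w_t-w\rangle\le\frac{\|w_1-w\|^2-\|w_{T+1}-w\|^2}{2\alpha}+\frac\alpha2\sum_{t=1}^T\|g_t\|^2.$$
If $\|w_1-w\|\le1$, $\mathbb E\|g_t\|^2\le B^2$ and $\alpha=1/(B\sqrt T)$, the expectation of the left side is at most $B\sqrt T$.
- **(S2)** For two actions whose losses differ by at most $B$ at each of $T$ steps, randomized exponential weights has expected regret at most $B\sqrt{T\log(2)/2}$.
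- **(S3)** Under Assumption 4.1, EWA satisfies $A_t(\pi)\le-\kappa\log\sum_j\pi_je^{-L_t(\theta^j)/\kappa}$.

We write $\hat A_t(\lambda)\in[A_t(\lambda)-n\tau,\,A_t(\lambda)]$ for the sum of the rounded learning curve.

*Proof of Proposition 3.2:* let $r=1/\sqrt T$ and $\vartheta_1=0$. Draw $v_t$ uniformly on the unit sphere. The three runs are $(\vartheta_t,0)$, $(\vartheta_t+rv_t,0)$ and $(0,1/\sqrt n)$. Note that $A_t(\vartheta,0)=L_t(\vartheta)$.

Update $\vartheta_t$ by projected gradient descent on $(1-r)\Theta$, with the two-point estimator [1]
$$g_t=\frac dr\big[\hat A_t(\vartheta_t+rv_t,0)-\hat A_t(\vartheta_t,0)\big]v_t.$$
Let $L_t^r(\vartheta)$ be the average of $L_t$ on the ball of center $\vartheta$ and radius $r$. This function is convex, and $L_t\le L_t^r\le L_t+nr$. By [9], $\nabla L_t^r(\vartheta)=\frac dr\,\mathbb E[L_t(\vartheta+rv_t)v_t]$. So the conditional mean of $g_t$ is within $dn\tau/r\le dn/\sqrt T$ of $\nabla L_t^r(\vartheta_t)$, and $\|g_t\|\le2dn$.

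By (S1) with $w=(1-r)\mu$,
$$\mathbb E\sum_tL_t(\vartheta_t)\le\sum_tL_t^r(w)+4dn\sqrt T\le\sum_tL_t(\theta_t^*)+nT\sigma(\theta^*)+6dn\sqrt T.$$
By (S1) applied within each task, the third run has regret at most $\sqrt n$ per task.

The strategy chooses between the first and third runs by exponential weights on the rounded losses, which differ by at most $3n$. By (S2) this costs at most $2n\sqrt T$. Rounding costs at most $n\tau T\le n$ more. $\square$

*Proof of Proposition 3.3:* take $\gamma=\sigma/\sqrt n$, $\lambda_t=(\vartheta_t,\gamma)$ and $\vartheta_1=0$. Let $p_t=(\vartheta_t-\theta^{\lambda_t}_{t,n+1})/\gamma$, so that $\|p_t\|\le n$. By convexity and (S1) within task $t$,
$$A_t(\lambda_t)-L_t(\theta_t^*)\le\langle p_t,\vartheta_t-\theta_t^*\rangle-\frac\gamma2\|p_t\|^2+\frac{\gamma n}2\le\langle p_t,\vartheta_t-\mu\rangle+\frac{\|\theta_t^*-\mu\|^2}{2\gamma}+\frac{\gamma n}2. \tag{5.5}$$
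The last two terms sum over $t$ to at most $T\sigma\sqrt n$.

Draw a coordinate $j$ uniformly, and $\zeta$ uniformly on $[-n,n]$. Ask whether $p_{t,j}>\zeta$, which is a question of the allowed form. Let $g_t$ be $dn$ times the $j$-th basis vector if the answer is yes, and the opposite vector otherwise. Then $g_t$ has conditional mean $p_t$ and norm $dn$. Update $\vartheta_t$ by projected gradient descent on $\Theta$ with $g_t$. By (S1), $\mathbb E\sum_t\langle p_t,\vartheta_t-\mu\rangle\le dn\sqrt T$. $\square$

*Proof of Proposition 4.1:* as in [15], we keep $\pi_t$ in the set $\mathcal P$ of priors with all weights at least $1/(2M)$, and we start from the uniform prior. Let $\delta_j$ be the Dirac prior at $\theta^j$, so that $A_t(\delta_j)=L_t(\theta^j)$. Define the vector $r_t$ by
$$r_{t,j}=\exp\Big(\frac{\hat A_t(\pi_t)-\hat A_t(\delta_j)-n\tau}\kappa\Big),\qquad 1\le j\le M.$$
By (S3), $\langle\pi_t,r_t\rangle\le1$, and so $\|r_t\|\le2M$. For any $\pi\in\mathcal P$ and any $j$,
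$$\log(\pi_jr_{t,j})\le\log\langle\pi,r_t\rangle\le\langle\pi,r_t\rangle-1\le\langle\pi-\pi_t,r_t\rangle.$$
It follows that
$$A_t(\pi_t)-L_t(\theta^j)\le2n\tau+\kappa\log\frac1{\pi_j}+\kappa\langle\pi-\pi_t,r_t\rangle.$$

The strategy plays $\pi_t$, and also runs $\delta_{j_t}$ for a uniformly random index $j_t$. It can then compute $g_t=-Mr_{t,j_t}\delta_{j_t}$. This vector has conditional mean $-r_t$ and second moment at most $4M^3$. Update $\pi_t$ by projected gradient descent on $\mathcal P$. By (S1), $\mathbb E\sum_t\langle\pi-\pi_t,r_t\rangle\le2M^{3/2}\sqrt T$.

To conclude, take for $\pi$ the average of the uniform distributions on $\Theta_0$ and on $\{\theta_1^*,\dots,\theta_T^*\}$. $\square$

## 6 Conclusion

For OGA in high dimension, a regret bound can be exponentially more useful as a tuning criterion than the loss it bounds. From loss values alone, the best worst-case guarantee is that of pooling or of learning in isolation, up to constants. One bit about the position of the iterate removes this barrier, and the barrier does not exist for the prior of EWA.

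Three questions remain open. First, Theorem 3.1 needs $d$ to be at least of order $(C/\sigma)^2$, and we do not know the optimal rate with polynomially many runs in lower dimension. Second, the theorem covers finite-difference meta-gradients, but we have not proved it for derivatives computed by automatic differentiation. Third, the parameters in Definition 2.1 are chosen before the task is seen. A learner who can rerun the same task adaptively, without limit, can explore the losses through runs with $\gamma=0$. It would be interesting to know how many rounds of adaptivity are needed to recover the rate $\sigma\sqrt n$.
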